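# Spurious Regression as Soft Thresholding: The Engle–Granger Test with Many Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Engle–Granger cointegration test regresses one integrated series on $k$ others and applies the Dickey–Fuller $t$-statistic to the residual. Its distribution theory assumes that $k$ is fixed, and its critical values come from simulation.

We determine the null distribution when $k$ grows with the sample size $T$, at any rate that keeps $\gamma=k/T$ away from one. For independent sub-Gaussian innovations, the statistic is asymptotically normal with mean $-\sqrt{k(2+\gamma)}$ and variance $(1+\gamma)^3/(2+\gamma)$. The proof treats the regressors as unpenalized random features, which softly threshold the spectrum of the random walk kernel.

The classical critical values turn out to be valid if and only if $k=o(T^{2/3})$, and the test begins to detect a stationary root at distance $k^{3/4}/T$ from unity. For Gaussian data, we also find the joint law of the tests obtained from different dependent variables, and we treat serially correlated increments when $k^3=o(T)$.

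## 1 Introduction

The residual-based test of Engle and Granger (1987) is one of the two standard tests for cointegration, the other being Johansen's likelihood ratio test. For fixed $k$, Phillips and Ouliaris (1990) expressed its null limit as a functional of $k+1$ Brownian motions. The quantiles of that functional are simulated separately for each small $k$ (MacKinnon, 2010).

Many data sets contain far more series than these tables cover. Bykhovskaya and Gorin (2022, Section 1.1) name two obstacles to using the residual-based approach in large systems. Its theory requires a fixed, small dimension, and the many possible regressions make the outcome hard to interpret. They and Onatski and Wang (2018) developed large-dimensional theory for Johansen's approach. To our knowledge, the limit law of the Engle–Granger statistic has remained unknown for every growing $k$. This paper finds that law and addresses both obstacles.

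Our starting point is an idea of Takhanov and Assylbekov (2026) from kernel regression. Fitting unpenalized features replaces a kernel by a *residual kernel*. If the features are random draws from a process with that same covariance, the replacement acts as a *soft threshold* on the spectrum. A spurious regression is exactly this situation, since both the response and the regressors have covariance $\min(t,t')$.

Section 2 expresses the test through a family of residual kernels. Section 3 proves soft thresholding for this family with relative error $O(1/k)$ (Theorem 3.1). An error of smaller order than $k^{-1/2}$ is essential, because that is the relative size of the statistic's fluctuations. Section 4 contains the main result, Theorem 4.1. Section 5 treats classical critical values, power, the choice of dependent variable, and serial correlation. The longer proofs are in the appendices.

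**Related work.** The closest result is that of Phillips (2002), who obtained normal limits for unit root statistics after regression on many *deterministic* Karhunen–Loève functions. That is hard thresholding, and the residual spectrum is known exactly. Phillips (1998) showed that a Brownian motion can be represented through infinitely many independent ones, which explains why the residual here is small.

The thresholding formula of Takhanov and Assylbekov is heuristic and builds on Jacot et al. (2020) and Simon et al. (2023). We use their viewpoint and prove the estimates we need. Rigorous relatives of Theorem 3.1 include Dereziński et al. (2020) and Cheng and Montanari (2024). Our leave-one-out arguments are of the kind in Bai and Silverstein (2010), and the norm bound in Lemma A.2(a) follows Halko et al. (2011).

## 2 Residual-based tests and residual kernels

Write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Let $J$ be the lag matrix on $\mathbb R^T$, with $(Jx)_1=0$. Put $D=I-J$, and let $\Delta$ be $D$ without its first row.

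The deterministic terms form a space $\mathcal F$ of vectors $(f(t/T))_{t\le T}$. Here $f$ ranges over a fixed space of Lipschitz functions on $[0,1]$, of dimension $q\ge0$. This covers no deterministic term, a constant, and polynomial trends.

Let $\xi_0,\dots,\xi_k\in\mathbb R^T$ have jointly independent entries with mean zero, variance one and uniformly bounded sub-Gaussian norms. With $\Xi=[\xi_1,\dots,\xi_k]$, we observe
$$X=D^{-1}\Xi\Gamma+F,\qquad y=X\beta+f+\sigma u,\qquad u=(I-\phi J)^{-1}\xi_0 .\tag{1}$$
Here $\Gamma$ is invertible, $\sigma>0$, and $f$ and the columns of $F$ lie in $\mathcal F$. We write $\phi=1-h/T\in[0,1]$. The null hypothesis of no cointegration is $h=0$. It includes every $(k+1)$-dimensional Gaussian random walk started at zero with nonsingular innovation covariance.

Let $\Pi$ be the orthogonal projection onto $\mathcal S=\operatorname{span}(X)+\mathcal F$, and let $\hat u=(I-\Pi)y$. With sums over $2\le t\le T$, define
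$$d=\frac{|\Delta\hat u|^2}{|\hat u|^2},\qquad \hat\rho=\frac{\sum\hat u_{t-1}\Delta\hat u_t}{\sum\hat u_{t-1}^2},\qquad \mathrm{EG}=\frac{\hat\rho}{\hat\sigma}\Big(\sum\hat u_{t-1}^2\Big)^{1/2},$$
where $\hat e_t=\Delta\hat u_t-\hat\rho\hat u_{t-1}$ and $\hat\sigma^2=|\hat e|^2/T$. These are the Durbin–Watson statistic, the Dickey–Fuller coefficient and the Engle–Granger statistic. None depends on $\Gamma,F,\beta,f,\sigma$, so we take $X=D^{-1}\Xi$ and $y=u$.

All limits are taken as
$$k\to\infty,\qquad \gamma=k/T\le\gamma_0<1 .$$
No lower bound on $\gamma$ is imposed. We put $\tau=\gamma^{-2}$. The letters $c,C$ denote positive constants independent of $k$ and $T$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(\alpha)$.

Under the null, the covariance of $\hat u$ given $X$ is the residual kernel $(I-\Pi)D^{-1}D^{-\top}(I-\Pi)$. To capture $\Delta\hat u$ as well, we introduce a parameter.

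**Definition 2.1.** For $s\in[0,1]$, let $M_s$ be the symmetric matrix given by
$$x^\top M_sx=\min_{g\in\mathcal S}\Big\{|D^{-1}x-g|^2+\frac s\gamma|\Delta(D^{-1}x-g)|^2\Big\}.$$

The matrix $M_0$ has the same spectrum as the residual kernel. Put $N=D(I-\phi J)^{-1}$, so that $u=D^{-1}N\xi_0$. Differentiating the minimum at $s=0$ gives
$$\frac d\gamma=\frac{\partial}{\partial s}\Big|_{s=0}\log\big(\xi_0^\top N^\top M_sN\xi_0\big).\tag{2}$$

## 3 Soft thresholding of the random walk kernel

Before any feature is fitted, the quadratic form in Definition 2.1 has matrix
$$K_s=(DD^\top)^{-1}+\frac s\gamma(I-e_1e_1^\top).$$
Define $v=v(s)\in[1,3]$, the threshold $\kappa_s\asymp\tau$, and the matrix $A_s$ by
$$(v+\gamma)(v-1)=4s,\qquad \kappa_s=\frac{(1-\gamma)v(v+\gamma)}{4\gamma^2},\qquad A_s=K_s(K_s+\kappa_sI)^{-1}.$$

**Theorem 3.1.** Let $s,s'\in[0,1]$.

(a) For every deterministic matrix $B$ with $\|B\|\le1$,
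$$\mathbb E\,\big|\operatorname{tr}B(M_s-\kappa_sA_s)\big|^2\le C\tau^2 .$$

(b) With probability at least $1-C/k$,
$$\frac{\operatorname{tr}(M_sM_{s'})}{k\kappa_s\kappa_{s'}}=\Theta(s,s')+O\Big(\frac{\log k}{\sqrt k}\Big),\qquad \Theta(s,s')=\frac\gamma{1-\gamma}+\frac1{v(s)+v(s')-1+\gamma}.$$

**Remark 3.2.** Part (a) replaces each eigenvalue $\lambda$ of $K_s$ by $\kappa_s\lambda/(\lambda+\kappa_s)$, a soft version of $\min(\lambda,\kappa_s)$. Since $\operatorname{tr}A_s=k+O(1)$, the error is of relative order $1/k$. The cost of conditioning on $\mathcal F$ is of this same order, which is why deterministic terms do not appear in the limits below.

## 4 The null distribution

Put $d_\gamma=4-4(1+\gamma)^{-2}$ and $\varsigma=8\gamma k^{-1/2}(1+\gamma)^{-5/2}$. Define
$$\chi=\frac{d-d_\gamma}{\varsigma},\qquad \widetilde{\mathrm{EG}}=\frac{\mathrm{EG}+\sqrt{k(2+\gamma)}}{\sqrt{(1+\gamma)^3/(2+\gamma)}} .$$

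**Theorem 4.1.** Under the null hypothesis, each of $\widetilde{\mathrm{EG}}$, $-\chi$ and $(2\hat\rho+d_\gamma)/\varsigma$ converges in distribution to $\mathcal N(0,1)$. Their differences tend to zero in probability.

Thus rejecting when
$$\mathrm{EG}<-\sqrt{k(2+\gamma)}+z_\alpha\sqrt{\frac{(1+\gamma)^3}{2+\gamma}}\tag{3}$$
gives a test of asymptotic size $\alpha$. The critical value does not involve the fourth moments of the innovations.

**Remark 4.2.** The constants can be checked at the excluded endpoint $\gamma=1$. For Gaussian data with $\mathcal F=\{0\}$ and $k=T-1$, the residual is proportional to $D^\top g$ with $g$ standard Gaussian. Then $d$ has asymptotic mean $3$ and variance $2/T$, which are the values of $d_\gamma$ and $\varsigma^2$ at $\gamma=1$.

## 5 Applications of Theorems 3.1 and 4.1

### 5.1 Classical critical values

Let $\mathcal F$ be zero, the constants, or the affine functions. For fixed $k$ and $T\to\infty$, the statistics $\mathrm{EG}$ and $T\hat\rho$ have null limits $\mathcal T_k$ and $\mathcal Z_k$. These also govern the versions of the tests corrected for serial correlation (Phillips and Ouliaris, 1990).

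**Corollary 5.1.** As $k\to\infty$,
$$\mathcal T_k+\sqrt{2k}\Rightarrow\mathcal N(0,\tfrac12),\qquad \frac{\mathcal Z_k+4k}{4\sqrt k}\Rightarrow\mathcal N(0,1).$$
If $k^{3/2}/T\to\eta\in[0,\infty]$, the test that compares $\mathrm{EG}$ with the $\alpha$-quantile of $\mathcal T_k$ has limiting size $\Phi(z_\alpha+\eta/2)$.

*Proof.* Take Gaussian innovations. Choose $T_k\ge k^2$ so large that both statistics are within Prokhorov distance $1/k$ of their fixed-$k$ limits. Theorem 4.1 along $T_k$ gives the two limits.

The $\alpha$-quantile of $\mathcal T_k$ is therefore $-\sqrt{2k}+z_\alpha/\sqrt2+o(1)$. Since $\sqrt{k(2+\gamma)}-\sqrt{2k}\to\eta/(2\sqrt2)$, a second application of Theorem 4.1 gives the size. ∎

In particular, the classical test finds spurious cointegration with probability tending to one when $k\gg T^{2/3}$.

### 5.2 The detection boundary

**Theorem 5.2.** In model (1), suppose $h/k^{3/4}\to h_0\in[0,\infty]$. The rejection probability of (3) is
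$$\Phi\Big(z_\alpha+\frac{h_0^2}{8}(1-\gamma)(1+\gamma)^{3/2}\Big)+o(1).$$

**Remark 5.3.** The alternative differs from the null mainly at frequencies below $h/T$, and the regressors suppress frequencies below order $k/T$. As a result, $d$ changes only by a relative amount of order $(h/k)^2$. Comparing this with $k^{-1/2}$ explains the exponent $3/4$.

### 5.3 The choice of dependent variable

Let the data be a $(k+1)$-dimensional Gaussian random walk, started at zero, with arbitrary nonsingular innovation covariance $\Sigma$. Let $\widetilde{\mathrm{EG}}_i$ be the statistic with series $i$ as the response. Put
$$\varrho_{ij}=\frac{(\Sigma^{-1})_{ij}}{\sqrt{(\Sigma^{-1})_{ii}(\Sigma^{-1})_{jj}}}.$$

**Theorem 5.4.**

(a) If $r$ is fixed and $\varrho_{ij}^2\to P_{ij}$ for $i,j\le r$, then $(\widetilde{\mathrm{EG}}_i)_{i\le r}\Rightarrow\mathcal N(0,P)$.

(b) For every sequence of covariances,
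$$\limsup\ \mathbb P\Big(\min_{i\le k+1}\widetilde{\mathrm{EG}}_i<z_{\alpha/(k+1)}\Big)\le\alpha .$$

By (a), the limiting correlation of two tests is the squared partial correlation of the two innovations. Independent series thus give asymptotically independent verdicts from the same data. Part (b) supplies a valid test that requires no choice of response.

### 5.4 Serially correlated increments

For a bandwidth $l$, the corrected statistic of Phillips and Ouliaris is
$$\hat Z=\frac{\sum\hat u_{t-1}\Delta\hat u_t-T(\hat\omega^2-\hat\sigma^2)/2}{\hat\omega\,(\sum\hat u_{t-1}^2)^{1/2}},\qquad \hat\omega^2=\frac1T\sum_{t,t'}\Big(1-\frac{|t-t'|}l\Big)_+\hat e_t\hat e_{t'} .$$

**Theorem 5.5.** Let $\mathcal F$ contain the constants. Suppose the $k+1$ series have increments $\sum_{j\ge0}\Psi_j\varepsilon_{t-j}$, where the $\varepsilon_t$ are independent $\mathcal N(0,I_{k+1})$ vectors and
$$\sum_j(1+j)\|\Psi_j\|\le C,\qquad \Big\|\Big(\sum_j\Psi_j\Big)^{-1}\Big\|\le C .$$
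If $\sqrt k/l\to0$ and $lk/\sqrt T\to0$, then $\hat Z+\sqrt{2k}\Rightarrow\mathcal N(0,\frac12)$.

## 6 Conclusions and open problems

Viewing a spurious regression as soft thresholding gives explicit critical values and local power for the Engle–Granger test, from arbitrarily slow growth of $k$ up to proportional growth.

Three extensions remain open. Theorem 5.5 requires $k^3=o(T)$, so serial correlation in the proportional regime is not covered. Our alternatives have exogenous regressors. For non-Gaussian data, model (1) requires $\xi_0$ to be independent of the regressors, which is stronger than being uncorrelated with them.

## A Proof of Theorem 3.1

### A.1 Expressions for the deterministic traces

Since $N=I-(1-\phi)J(I-\phi J)^{-1}$, we have $\|N\|\le2$ and $\|N-I\|_F^2\le h$. Put
$$\zeta=\frac h{k(1+\phi)},\qquad m(s)=k\kappa_s(1+\gamma\zeta)\frac{1+(v-1+\gamma)\zeta}{1+v\zeta},\qquad \theta=\gamma+\frac{(1-\gamma)^2}{v(s)+v(s')}.$$

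**Lemma A.1.** We have
$$\operatorname{tr}A_s=k+O(1),\qquad \sum_t\big((A_s)_{tt}-\gamma\big)^2=O(1),$$
$$\operatorname{tr}(A_sA_{s'})=k\theta+O(1),\qquad \kappa_s\operatorname{tr}(NN^\top A_s)=m(s)+O(\tau).$$

*Proof.* Let $\ell(\omega)=2-2\cos\omega$. Set $g_0=1$ and, for $0<x\le1$,
$$g_x=\frac{(1+x)\ell}{4x^2+(1-x^2)\ell}=1-\frac x{1+x}\sum_{j\ne0}\Big(\frac{1-x}{1+x}\Big)^{|j|-1}e^{ij\omega}.$$
These functions lie in $[0,2]$ and are monotone on $[0,\pi]$. By Parseval's identity, their averages over the circle satisfy
$$\langle g_x\rangle=1,\qquad \langle g_xg_{x'}\rangle=1+\frac{xx'}{x+x'}.\tag{4}$$

The matrix $L=DD^\top$ differs from the circulant with symbol $\ell$ by a matrix of rank at most two. Up to rank one,
$$I-A_s=\kappa_sL(I+pL)^{-1},\qquad p=\kappa_s+\frac s\gamma=\frac{v^2-\gamma^2}{4\gamma^2}.$$
Also $(I-\phi J)^\top(I-\phi J)=(1-\phi)^2I+\phi D^\top D+\phi(1-\phi)e_Te_T^\top$. So, up to rank one, $NN^\top=L((1-\phi)^2I+\phi L)^{-1}$.

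It follows that $A_s$ and $NN^\top$ are circulants with symbols $1-(1-\gamma)g_{\gamma/v}$ and $(1+\gamma\zeta)g_{\gamma\zeta}$, plus matrices of bounded rank and norm. A circulant whose symbol $g$ has variation $O(1)$ has constant diagonal $\langle g\rangle+O(1/T)$. All four claims now follow from (4). ∎

### A.2 Bounds for the residual

Call an event *typical* if its probability is at least $1-Ce^{-ck}$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for deterministic $B$ and $z>0$,
$$\mathbb P\Big(|\xi_i^\top B\xi_i-\operatorname{tr}B|>C(\sqrt z\,\|B\|_F+z\|B\|)\Big)\le2e^{-z}.\tag{5}$$
In particular, $\operatorname{Var}(\xi_i^\top B\xi_i)\le C\|B\|_F^2$.

For a unit vector $b$, the entries of $\Xi b$ are again independent, standardized and sub-Gaussian. Applying (5) on a net shows that typically
$$\|\Xi^\top B\Xi-(\operatorname{tr}B)I\|\le C(\sqrt k\,\|B\|_F+k\|B\|)\tag{6}$$
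for symmetric $B$. For $B\succeq0$, this gives $\|B^{1/2}\Xi\|^2\le C(\operatorname{tr}B+k\|B\|)$.

Let $U$ have $r$ orthonormal rows. There is a constant $\delta>0$ such that typically
$$\Xi^\top U^\top U\Xi\succeq\tfrac r4I\ \text{ if }r\ge k/\delta,\qquad U\Xi\Xi^\top U^\top\succeq\tfrac k4I\ \text{ if }r\le\delta k .\tag{7}$$
The first bound follows from (6). The second follows by the same net argument applied to $\Xi^\top U^\top b$. Everything in this subsection also holds with $k\pm1$ columns.

Define the symmetric matrix $R_s$ by
$$x^\top R_sx=\min_b\,(x-\Xi b)^\top K_s(x-\Xi b).$$
This is $M_s$ without deterministic terms. Thus $0\preceq M_s\preceq R_s\preceq K_s$ and $\operatorname{rank}(R_s-M_s)\le q$.

The eigenvalues of $K_0$ are $\big(4\sin^2\frac{(2j-1)\pi}{4T+2}\big)^{-1}$. Hence
$$c\frac{T^2}{j^2}\le\lambda_j(K_s)\le C\frac{T^2}{j^2}+\frac1\gamma,\qquad \sum_{j>k}\lambda_j(K_s)\asymp k\tau,\qquad \operatorname{tr}K_s\le Ck^2\tau.\tag{8}$$
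By interlacing, $\operatorname{tr}R_s\ge\operatorname{tr}M_s\ge\sum_{j>k+q}\lambda_j(K_s)\ge ck\tau$ for every $\Xi$.

**Lemma A.2.** On a typical event depending only on $\Xi$:

(a) $\|R_s\|\le C\tau$ and $\operatorname{tr}R_s\le Ck\tau$ for all $s\in[0,1]$;

(b) $|\Delta g|^2\le C\gamma|g|^2$ for all $g\in\mathcal S$;

(c) $|((I-\Pi)D^{-1}x)_t|\le C\gamma^{-1/2}|x|$ for all $x$ and for $t\in\{1,T\}$.

*Proof.* (a) Since $R_s\preceq R_1$, take $s=1$. Let the rows of $U$ be the first $\lfloor\delta k\rfloor$ eigenvectors of $K_1$, and let $K_>$ be the remaining spectral part of $K_1$. By (8), $\|K_>\|\le C\tau$ and $\operatorname{tr}K_>\le Ck\tau$.

Given $x$, put $b_x=(U\Xi)^+Ux$. By (7), $U(x-\Xi b_x)=0$ and $|b_x|\le2|x|/\sqrt k$. Then (6) gives
$$|K_1^{1/2}(x-\Xi b_x)|\le\|K_>\|^{1/2}|x|+\|K_>^{1/2}\Xi\|\,|b_x|\le C|x|/\gamma.\tag{9}$$
This bounds the norm. For the trace, use $\operatorname{tr}R_1\le k\|R_1\|+\sum_{j>k}\lambda_j(K_1)$.

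If $\gamma$ is bounded below, (b) follows from $\|\Delta\|\le2$, and (c) follows from (a). We may therefore assume $\lceil k/\delta\rceil+q\le T$.

(b) Let $\Pi_{\mathcal F}$ project onto $\mathcal F$. The $j$th eigenvalue of $D^{-\top}(I-\Pi_{\mathcal F})D^{-1}$ is at least $\lambda_{j+q}(K_0)$. Applying (7) to its first $\lceil k/\delta\rceil$ eigenvectors gives
$$\operatorname{dist}(Xb,\mathcal F)\ge cTk^{-1/2}|b|.\tag{10}$$
By (6), $\|\Xi\|\le C\sqrt T$ and $\|X\|\le C\sqrt k\,T$. So every $g=Xb+f\in\mathcal S$ satisfies
$$|b|\le C\sqrt k\,|g|/T,\qquad |f|\le Ck|g|.\tag{11}$$
Equivalence of norms on the fixed space of Lipschitz functions gives
$$|\Delta f|\le C|f|/T,\qquad \max_t|f_t|\le C|f|/\sqrt T\qquad(f\in\mathcal F).\tag{12}$$
Hence $|\Delta g|\le C\sqrt T|b|+C|f|/T\le C\sqrt\gamma\,|g|$.

(c) Write $r=(I-\Pi)D^{-1}x=D^{-1}x-X\hat b-\hat f$. By (9), both $r$ and
$$X(\hat b-b_x)+\hat f=\Pi(D^{-1}x-Xb_x)$$
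have norm at most $C|x|/\gamma$. By (11) and (12), $|\hat b|\le C|x|/\sqrt k$ and $|\Delta\hat f|\le C|x|$.

Let $\bar r$ be the average of $r$ over a fixed block of $\lceil1/\gamma\rceil$ consecutive times containing $t$. Then $r_t=\bar r+a^\top\Delta r$ for a deterministic $a$ with $|a|^2\le1/\gamma$. We have $|\bar r|\le\sqrt\gamma\,|r|\le C\gamma^{-1/2}|x|$. By (6), $|a^\top\Delta X|\le C\sqrt k\,|a|$, so
$$|a^\top\Delta r|\le|a|(|x|+|\Delta\hat f|)+|a^\top\Delta X|\,|\hat b|\le C\gamma^{-1/2}|x|.\qquad∎$$

### A.3 Concentration of the traces

Drop the subscript $s$. Let $R^{(i)}$ be $R$ computed without $\xi_i$, and put $Q_i=\xi_i^\top R^{(i)}\xi_i$. By Lemma A.2, (5) and a union bound, the event
$$\mathcal G=\{\|R^{(i)}\|\le C\tau,\ \operatorname{tr}R^{(i)}\le Ck\tau,\ Q_i\ge ck\tau\ \text{ for all }i\}$$
is typical. On $\mathcal G$, we have $\|R^{(i)}\|_F^2\le Ck\tau^2$. Off $\mathcal G$, we still have $\operatorname{tr}R^{(i)}\le Ck^2\tau$, so the complement contributes negligibly to the moments below.

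In the minimization defining $x^\top Rx$, the optimal coefficient of $\xi_i$ is $b_i=\xi_i^\top R^{(i)}x/Q_i$, and $Rx=K(x-\Xi b)$. Thus, on $\mathcal G$,
$$R=R^{(i)}-\frac{R^{(i)}\xi_i\xi_i^\top R^{(i)}}{Q_i},\qquad I-K^{-1}R=\sum_{i=1}^k\frac{\xi_i\xi_i^\top R^{(i)}}{Q_i}.\tag{13}$$

**Lemma A.3.** If $\|B\|\le1$, then $\operatorname{Var}(\operatorname{tr}BR)\le C\tau^2$.

*Proof.* Put $r_i=\operatorname{tr}(R^{(i)}BR^{(i)})/\operatorname{tr}R^{(i)}$, so that $|r_i|\le\|R^{(i)}\|$. On $\mathcal G$,
$$\operatorname{tr}BR-(\operatorname{tr}BR^{(i)}-r_i)=-\frac{\xi_i^\top(R^{(i)}BR^{(i)}-r_iR^{(i)})\xi_i}{Q_i}.$$
The matrix in the numerator is traceless and independent of $\xi_i$. Its expected squared Frobenius norm is $O(k\tau^4)$. So the left side has second moment $O(\tau^2/k)$. The bracketed term on the left does not depend on $\xi_i$, and the Efron–Stein inequality gives the claim. ∎

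**Lemma A.4.** If $\|B\|\le1$, then $\mathbb E\operatorname{tr}BR=\kappa\operatorname{tr}BA+O(\tau)$.

*Proof.* Put $\bar Q=\mathbb E\operatorname{tr}R$, $\hat\kappa=\bar Q/k\asymp\tau$ and $\hat A=K(K+\hat\kappa I)^{-1}$. Define
$$a_i=\xi_i^\top R^{(i)}B\hat A\xi_i,\qquad \bar a=\mathbb E\operatorname{tr}(B\hat AR),\qquad w_i=a_i-\frac{\bar a}{\bar Q}Q_i .$$
We have $|\bar a|\le\bar Q$. The matrix $R^{(i)}-R$ has rank at most one and norm at most $\|R^{(i)}\|$. Together with (5) and Lemma A.3, this yields
$$\mathbb Ew_i=O(\tau),\qquad \mathbb Ew_i^2+\mathbb E(Q_i-\bar Q)^2=O(k\tau^2).$$
The identity
$$\frac{a_i}{Q_i}=\frac{\bar a}{\bar Q}+\frac{w_i}{\bar Q}-\frac{w_i(Q_i-\bar Q)}{Q_i\bar Q}$$
and the Cauchy–Schwarz inequality now give $\mathbb E[1_{\mathcal G}\,a_i/Q_i]=\bar a/\bar Q+O(1/k)$.

Multiply the second identity in (13) by $B\hat A$, take traces, and integrate over $\mathcal G$. We obtain
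$$\operatorname{tr}B\hat A-\mathbb E\operatorname{tr}(B\hat AK^{-1}R)=\hat\kappa^{-1}\mathbb E\operatorname{tr}(B\hat AR)+O(1).$$
Since $\hat A(K^{-1}+\hat\kappa^{-1}I)=\hat\kappa^{-1}I$, this says
$$\mathbb E\operatorname{tr}BR=\hat\kappa\operatorname{tr}B\hat A+O(\tau).\tag{14}$$

Taking $B=I$ gives $\operatorname{tr}\hat A=k+O(1)$. By Lemma A.1, the semidefinite matrix $\hat A-A$ therefore has trace norm $O(1)$. On the other hand, (8) gives
$$|\operatorname{tr}(\hat A-A)|=|\hat\kappa-\kappa|\sum_j\frac{\lambda_j}{(\lambda_j+\kappa)(\lambda_j+\hat\kappa)}\ge\frac{ck}\tau|\hat\kappa-\kappa| .$$
So $\hat\kappa=\kappa+O(\tau/k)$, and the hats may be removed in (14). ∎

### A.4 Final steps

The matrix $R-M$ has rank at most $q$ and norm at most $\|R\|$. It therefore suffices to prove both parts for $R$. Part (a) then follows from Lemmas A.3 and A.4.

For (b), let primes refer to $s'$. Multiply the second identity in (13) on the right by $R'A$, take traces, and expand $R'$ by the first identity:
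$$\operatorname{tr}R'A-\operatorname{tr}(RR'AK^{-1})=\sum_i\frac1{Q_i}\Big[\xi_i^\top R^{(i)}R'^{(i)}A\xi_i-\frac{(\xi_i^\top R^{(i)}R'^{(i)}\xi_i)(\xi_i^\top R'^{(i)}A\xi_i)}{Q_i'}\Big].$$
Apply (5) with $z=3\log k$, and then remove the superscripts by the rank-one bound. Simultaneously in $i$, a quadratic form with $j$ factors of type $R$ equals the corresponding trace up to $O(\tau^j\sqrt k\log k)$. That trace is $O(k\tau^j)$.

By (a), Lemma A.1 and Chebyshev's inequality, the traces of $R$, $R'$ and $R'A$ equal $k\kappa$, $k\kappa'$ and $k\kappa'\theta$ up to $O(\tau\sqrt k)$. All these estimates hold with probability at least $1-C/k$. Substitution gives
$$k\kappa'\theta-\operatorname{tr}(RR'AK^{-1})=\kappa^{-1}\big[\operatorname{tr}(RR'A)-\theta\operatorname{tr}(RR')\big]+O(\tau\sqrt k\log k).$$
Using $A(K^{-1}+\kappa^{-1}I)=\kappa^{-1}I$, we get
$$(1-\theta)\operatorname{tr}(RR')=k\kappa\kappa'\theta+O(\tau^2\sqrt k\log k).$$
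Finally, $1-\theta\ge(1-\gamma_0)/2$ and $\theta/(1-\theta)=\Theta(s,s')$. ∎

## B Proof of Theorem 4.1

### B.1 Differentiating the thresholding estimate

**Lemma B.1.** On the event of Lemma A.2, $\pm\partial_s^jM_s\preceq CM_1$ for $s\in[0,1]$ and $0\le j\le3$.

*Proof.* Let $\mathcal L(g,g')=(\Delta g)^\top\Delta g'/\gamma$. Choose an orthonormal basis $(p_i)_{i\ge1}$ of $\mathcal S$ that diagonalizes $\mathcal L$. The eigenvalues $\mu_i$ lie in $[0,C]$ by Lemma A.2(b).

Given $x$, put $r=(I-\Pi)D^{-1}x$. Let $a_i=\mathcal L(r,p_i)^2/\mu_i$, with $a_i=0$ if $\mu_i=0$. By Bessel's inequality, $a_0:=\mathcal L(r,r)-\sum_{i\ge1}a_i\ge0$. Setting $\mu_0=0$ and minimizing coordinate by coordinate gives
$$x^\top M_sx=|r|^2+\sum_{i\ge0}\frac{sa_i}{1+s\mu_i}.$$
The first three derivatives are at most $C\sum a_i$ in absolute value. Taking $s=1$ shows that $\sum a_i\le Cx^\top M_1x$. The case $j=0$ is monotonicity in $s$. ∎

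To prepare for Theorem 5.2, we allow $h=O(k)$. Put $W_s=N^\top M_sN/m(s)$, and let $\dot W$ be its derivative at $s=0$.

**Lemma B.2.** If $h=O(k)$, then with probability at least $1-Ck^{-1/5}$ over $\Xi$,
$$\|W_0\|+\|\dot W\|\le C/k,\qquad \|W_0\|_F+\|\dot W\|_F\le C/\sqrt k,$$
$$|\operatorname{tr}W_0-1|\le k^{-0.9},\qquad |\operatorname{tr}\dot W|\le Ck^{-0.6}.$$
If $h=o(k)$ and $\epsilon=(\max(1,h)/k)^{1/8}$, then also
$$k\|\dot W\|_F^2=\frac{32}{(1+\gamma)^5}+O(\epsilon),\qquad k\sum_t\dot W_{tt}^2=O(\epsilon^2).$$

*Proof.* The functions $v$, $\Theta$ and $m/(k\tau)$ are smooth in $s$ and $s'$, uniformly for $0\le\gamma\le\gamma_0$ and bounded $\zeta$. The last is bounded away from zero. So Lemma B.1 gives $\pm\partial_s^jW_s\preceq CN^\top M_1N/(k\tau)$.

If $\pm B\preceq B'$, then the operator norm, Frobenius norm and absolute trace of $B$ are at most those of $B'$. Lemma A.2(a) therefore gives, for $j\le3$,
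$$\|\partial_s^jW_s\|\le C/k,\qquad \|\partial_s^jW_s\|_F\le C/\sqrt k,\qquad |\operatorname{tr}\partial_s^jW_s|\le C.\tag{15}$$

Apply Theorem 3.1(a) with $B=NN^\top/4$, together with Lemma A.1. For each deterministic $s$, we get $|\operatorname{tr}W_s-1|\le k^{-0.9}$ outside probability $Ck^{-1/5}$. With $a=k^{-0.3}$, Taylor's formula and (15) yield
$$\operatorname{tr}\dot W=\frac{\operatorname{tr}(-3W_0+4W_a-W_{2a})}{2a}+O(a^2)=O(k^{-0.6}).$$

Now let $h=o(k)$. Since $\|N-I\|_F^2\le h$ and $m(s)=k\kappa_s(1+O(h/k))$,
$$\Big\|W_s-\frac{M_s}{k\kappa_s}\Big\|_F\le\frac{C\epsilon^4}{\sqrt k}.\tag{16}$$
Also, by (15),
$$\Big\|\dot W-\frac{W_\epsilon-W_0}\epsilon\Big\|_F\le\frac{C\epsilon}{\sqrt k}.\tag{17}$$
Theorem 3.1(b) and (16) give $k\operatorname{tr}(W_sW_{s'})=\Theta(s,s')+O(\epsilon^3)$ for $s,s'\in\{0,\epsilon\}$. Since $v'(0)=4/(1+\gamma)$, (17) yields
$$k\|\dot W\|_F^2=\partial_s\partial_{s'}\Theta(0,0)+O(\epsilon)=\frac{32}{(1+\gamma)^5}+O(\epsilon).$$

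For the diagonal, average Theorem 3.1(a) over all diagonal sign matrices $B$. The cross terms cancel, leaving $\mathbb E\sum_t(M_s-\kappa_sA_s)_{tt}^2\le C\tau^2$. By Lemma A.1 and Markov's inequality,
$$\sum_t\Big(\frac{(M_s)_{tt}}{k\kappa_s}-\frac1T\Big)^2\le k^{-1.8}\qquad(s=0,\epsilon)$$
outside probability $Ck^{-1/5}$. The constants $1/T$ cancel in the difference quotient, so (16) and (17) give the last claim. ∎

### B.2 Final steps

Write $\chi_0=\frac\gamma\varsigma\cdot\frac{\xi_0^\top\dot W\xi_0}{\xi_0^\top W_0\xi_0}$. Differentiating $\log m$ in (2) gives
$$d=d_\gamma+\frac{4\gamma(1-\gamma)\zeta^2}{(1+\gamma)(1+\zeta)(1+\gamma\zeta)}+\varsigma\chi_0.\tag{18}$$
For $h=O(k)$, Lemma B.2 and (5) give $\xi_0^\top W_0\xi_0=1+O_P(k^{-1/2})$ and $\chi_0=O_P(1)$.

We use the following form of de Jong's (1987) theorem. Let $\xi$ have independent standardized entries with bounded fourth moments. If $B$ is symmetric with zero diagonal and $\|B\|/\|B\|_F\to0$, then $\xi^\top B\xi/(\sqrt2\|B\|_F)\Rightarrow\mathcal N(0,1)$.

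For $h=o(k)$, the diagonal of $\dot W$ contributes $o_P(k^{-1/2})$ to $\xi_0^\top\dot W\xi_0$, by Lemma B.2. Apply de Jong's theorem to the off-diagonal part, conditionally on $\Xi$. Since $2(\gamma/\varsigma)^2\|\dot W\|_F^2\to1$,
$$\chi_0\Rightarrow\mathcal N(0,1)\qquad\text{whenever }h=o(k).\tag{19}$$

It remains to pass from $d$ to the other statistics. Let $\iota=(\hat u_1^2+\hat u_T^2)/|\Delta\hat u|^2$. We have
$$2\sum\hat u_{t-1}\Delta\hat u_t=\hat u_T^2-\hat u_1^2-|\Delta\hat u|^2,\qquad T\hat\sigma^2=|\Delta\hat u|^2-\hat\rho^2\sum\hat u_{t-1}^2.\tag{20}$$
If $d\le3.5$ and $\iota$ is small, it follows that
$$\hat\rho=-\frac d2(1+O(\iota)),\qquad \mathrm{EG}=-\sqrt{\frac{Td}{4-d}}\,(1+O(\iota)).\tag{21}$$

Lemma A.2(c) gives $\hat u_1^2+\hat u_T^2=O_P(T/k)$ for every $h$. For $h=O(k)$, we have $|\hat u|^2\asymp m(0)\asymp T^2/k$ and $d\asymp\gamma$ with probability tending to one. Hence $\iota=O_P(1/k)$. The deterministic part of (18) increases with $\gamma\zeta\le1$, so it is at most $(2+4\gamma)/(1+\gamma)\le3$. Thus (21) applies.

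At $d=d_\gamma$, the square root in (21) equals $\sqrt{k(2+\gamma)}$. Its derivative there, multiplied by $\varsigma$, equals $\sqrt{(1+\gamma)^3/(2+\gamma)}$. Its second derivative nearby is $O(\sqrt k/\gamma^2)$. So, for $|\chi|\le\log k$,
$$\widetilde{\mathrm{EG}}=-\chi+O(\chi^2/\sqrt k+\sqrt k\,\iota).\tag{22}$$
Under the null, $\chi=\chi_0$, and the theorem follows from (19), (21) and (22). ∎

## C Proof of Theorem 5.2

If $h_0<\infty$, then $\zeta=(1+o(1))h/(2k)$. Equation (18) gives
$$\chi=\chi_0+\frac{h_0^2}8(1-\gamma)(1+\gamma)^{3/2}+o(1),$$
and (19) and (22) prove the claim.

If $h_0=\infty$, pass to a subsequence on which $h/k$ is bounded or tends to infinity. In the bounded case, (18) gives $\chi\to\infty$ in probability. The square root in (21) is increasing in $d$, so $\widetilde{\mathrm{EG}}\to-\infty$.

If $h/k\to\infty$, then $\gamma\to0$, because $h\le T$. We have $|\hat u|^2\le|u|^2=O_P(T^2/h)$. The variable $|\Delta u|^2$ has mean at least $T-1$ and variance $O(T)$. The projection of $\Delta u$ onto the independent space $\Delta\mathcal S$ has expected squared norm at most $4(k+q)$. Hence $|\Delta\hat u|^2\ge T/2$ with probability tending to one. By (20) and the endpoint bound,
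$$-\mathrm{EG}\ge(\tfrac12-o_P(1))\sqrt{Td}.$$
Since $Td/k\to\infty$ in probability, the test rejects with probability tending to one. ∎

## D Proof of Theorem 5.4

Put $Y=(I-\Pi_{\mathcal F})D^{-1}[\Xi,\xi_0]$, $G=Y^\top Y$ and $H=(\Delta Y)^\top\Delta Y$. We may take the detrended data to be $Y\Sigma^{1/2}$. The $i$th residual is proportional to $YG^{-1}w_i$, where $w_i$ is the unit vector along $\Sigma^{-1/2}e_i$. Note that $w_i^\top w_j=\varrho_{ij}$. Define
$$\bar d=\frac{\operatorname{tr}(G^{-1}HG^{-1})}{\operatorname{tr}G^{-1}},\qquad U=\frac{G^{-1}}{\operatorname{tr}G^{-1}},\qquad V=\frac{G^{-1}HG^{-1}-\bar dG^{-1}}{\varsigma\operatorname{tr}G^{-1}},$$
and put $\mu=(\bar d-d_\gamma)/\varsigma$ and $\nu^2=2\|V\|_F^2$. The $i$th standardized Durbin–Watson statistic is $\chi(w_i)$, where
$$\chi(w)=\mu+\frac{w^\top Vw}{w^\top Uw},\qquad \operatorname{tr}U=1,\quad \operatorname{tr}V=0 .$$

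**Norm bounds.** Typically $\|G^{-1}\|\le Ck/T^2$. For small $\gamma$, this is (10). Otherwise, $4G$ dominates the Gram matrix of a $(T-q)\times(k+1)$ standard Gaussian matrix. The least singular value of the latter is at least $\sqrt{T-q}-\sqrt{k+1}-z$ outside probability $e^{-z^2/2}$ (Davidson and Szarek, 2001).

Apply (6) to $K_0$ with its first $\lfloor k/2\rfloor$ eigenvalues removed. It shows that at least $k/2$ eigenvalues of $G$ are at most $CT^2/k$, so $\operatorname{tr}G^{-1}\ge ck^2/T^2$. By (6) and (12), $\|H\|\le CT$. Thus typically
$$\bar d\le C\gamma,\qquad \|U\|\le C/k,\qquad \|V\|\le C/\sqrt k.\tag{23}$$

**Lemma D.1.** With probability tending to one, $|\mu|+|\nu-1|\le k^{-c}$.

*Proof.* Fix $\omega\in\mathbb R$ and put
$$\psi=e^{i\omega\mu-\omega^2\nu^2/2}-e^{-\omega^2/2},\qquad \varphi=e^{i\omega\chi(e_{k+1})}-e^{-\omega^2/2}.$$
For a standard Gaussian vector $g$ and symmetric $B$ with $\|B\|_F\le C$, diagonalization gives
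$$\mathbb Ee^{i\omega g^\top Bg}=e^{i\omega\operatorname{tr}B-\omega^2\|B\|_F^2}+O(\|B\|).\tag{24}$$
We evaluate $\mathbb E\bar\psi\varphi$ in two ways.

First, the law of $(G,H)$ is invariant under simultaneous orthogonal conjugation, which leaves $\psi$ unchanged. We may therefore replace $e_{k+1}$ by an independent standard Gaussian vector. By (5), (23) and (24), $\mathbb E\bar\psi\varphi=\mathbb E|\psi|^2+O(k^{-c})$.

Second, delete the last column of $Y$. After padding with zeros, this changes $G^{-1}$ by rank one and $G^{-1}HG^{-1}$ by rank at most two. By the norm bounds, $\bar d$ typically changes by $O(\gamma/k)$, and $\mu$ and $\nu$ change by $O(k^{-1/2})$. So $\psi$ is typically within $O(k^{-1/2})$ of a bounded function of $\Xi$. Moreover, $\chi(e_{k+1})=\chi_0$, so Lemma B.2, (5) and (24) give $\mathbb E|\mathbb E(\varphi\mid\Xi)|=O(k^{-c})$. Hence $\mathbb E\bar\psi\varphi=O(k^{-c})$.

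It follows that $\mathbb E|\psi|^2=O(k^{-c})$ for each $\omega$. Comparing moduli at $\omega=1$ gives the claim for $\nu$. Then $\mathbb Ee^{i\omega\mu}\to1$ for every $\omega$, so $\mu\to0$ in probability. Comparing arguments at $\omega=1$ gives the rate for $\mu$. ∎

By invariance, we may replace every $w_i$ by $Ow_i$, with $O$ an independent Haar orthogonal matrix. Condition on $(G,H)$ satisfying (23) and Lemma D.1.

**Part (a).** Choose $p_1,\dots,p_r\in\mathbb R^r$ with Gram matrix $(\varrho_{ij})$, and let $Z$ be a $(k+1)\times r$ standard Gaussian matrix. The vectors $Ow_i$ have the joint law of $Z(Z^\top Z)^{-1/2}p_i$. Both $Z^\top Z/k$ and $Z^\top UZ$ tend to $I$, and $Z^\top VZ=O_P(1)$. Therefore
$$\chi(Ow_i)=(Zp_i)^\top V(Zp_i)+o_P(1).$$
After diagonalizing $V$, Lyapunov's theorem gives joint normality with covariances $\nu^2\varrho_{ij}^2\to P_{ij}$. Now apply (22).

**Part (b).** For standard Gaussian $g$, the cumulants of $g^\top Vg/\nu$ of order $j\ge3$ are at most $j!\,(C/\sqrt k)^{j-2}$ in absolute value. Under this condition, both tails at $x$ are asymptotic to the normal tail, uniformly for $0\le x\le\log k$ (Saulis and Statulevičius, 1991, Lemma 2.3).

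Also $g^\top Ug=1+O(k^{-1/4})$ outside probability $2e^{-\sqrt k}$. A shift of $O(k^{-c})$ changes a normal tail at $x=O(\sqrt{\log k})$ by a factor $1+o(1)$. Hence, for each $i$,
$$\mathbb P\big(\chi(Ow_i)>-z_{\alpha/(k+1)}-k^{-1/4}\,\big|\,G,H\big)=\frac{\alpha+o(1)}{k+1}.\tag{25}$$
The same bounds give $\max_i|\chi(w_i)|\le\log k$ with probability tending to one.

Each of the $k+1$ regressions is an instance of (1), which we normalize to $\sigma=1$. By Lemma A.2 and (5), it satisfies $\hat u_1^2+\hat u_T^2\le C(T/k)\log k$ and $|\hat u|^2\ge cT^2/k$ outside probability $Ck^{-2}$. So the error in (22) is $O(k^{-1/2}\log^2k)$ simultaneously for all $i$. Summing (25) over $i$ finishes the proof. ∎

## E Proof of Theorem 5.5

Put $\epsilon=l\sqrt\gamma+1/l$. The assumptions give $\epsilon=o(k^{-1/2})$ and $k^3=o(T)$. Let $\Psi=\sum_j\Psi_j$ and $\Omega=\Psi\Psi^\top$.

By the Beveridge–Nelson decomposition, the series equals, up to a constant,
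$$\Psi\sum_{j=1}^t\varepsilon_j-\sum_{j\ge0}\tilde\Psi_j\varepsilon_{t-j},\qquad \tilde\Psi_j=\sum_{i>j}\Psi_i,\qquad \sum_j\|\tilde\Psi_j\|\le C .$$
After projecting out $\mathcal F$, write the data matrix as $Y=Y^\circ+E$, with the response in the first column. Here $Y^\circ$ is a detrended Gaussian random walk, and $\|E\|=O_P(\sqrt T)$ by the triangle inequality. A circle marks quantities computed from $Y^\circ$.

With $G=Y^\top Y$, we have
$$|\hat u|^2=1/(G^{-1})_{11},\qquad \hat u=Ya,\qquad a=|\hat u|^2G^{-1}e_1 .$$
By (10), typically $G^\circ\succeq c(T^2/k)I$. Therefore $(G^\circ)^{-1/2}G(G^\circ)^{-1/2}=I+O_P(\sqrt\gamma)$ in operator norm. Since $|\hat u^\circ|^2\asymp T^2/k$ with probability tending to one,
$$|\hat u|^2=|\hat u^\circ|^2(1+O_P(\sqrt\gamma)),\qquad |a-a^\circ|=O_P(\sqrt\gamma),\qquad 1\le|a^\circ|=O_P(1).\tag{26}$$

By (12), the first and last rows of $Y^\circ$ have norm $O_P(\sqrt{kT})$, and those of $E$ have norm $O_P(\sqrt k)$. So $\hat u_t=\hat u_t^\circ+O_P(k)$ at both endpoints, and $\hat u_1^2+\hat u_T^2=O_P(T/k)$.

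Let $Z$ be the matrix of increments before detrending. Then $\|Z\|=O_P(\sqrt T)$, and (12) gives $\|\Delta Y-Z\|=O_P(\sqrt k)$. By (20), $\hat\rho=O_P(\gamma)$. Hence
$$|\hat e-Za|=O_P(\sqrt k),\qquad T\hat\sigma^2=|\Delta\hat u|^2+O_P(k).$$

The matrix $B$ of Bartlett weights has norm at most $2l$. For each unit vector $b$, the Gaussian vector $Zb$ has covariance of bounded norm. So the argument for (6) gives
$$T^{-1}\|Z^\top BZ-\mathbb EZ^\top BZ\|=O_P(l\sqrt\gamma).$$
The autocovariances $\Lambda_j$ of the increments satisfy $\sum_j(1+|j|)\|\Lambda_j\|\le C$, so $\|T^{-1}\mathbb EZ^\top BZ-\Omega\|\le C/l$. Consequently,
$$\hat\omega^2=a^{\circ\top}\Omega a^\circ+O_P(\epsilon).$$
The same argument for $Y^\circ$ with $B=I$ gives $|\Delta\hat u^\circ|^2/T=a^{\circ\top}\Omega a^\circ+O_P(\sqrt\gamma)$. This common leading term is bounded away from zero.

By (20), the numerator of $\hat Z$ is $-T\hat\omega^2/2+O_P(T/k)$. Combining this with (26) and (21),
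$$\hat Z=-\tfrac12\sqrt{Td^\circ}\,\big(1+O_P(\epsilon+1/k)\big)=\mathrm{EG}^\circ+o_P(1).$$
Theorem 4.1 applies to $\mathrm{EG}^\circ$, and $\gamma\sqrt k\to0$, which gives the stated limit. ∎
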